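# Linear Extensions of Positionally Determined Preferences on Finite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A total preorder on infinite words is positionally determined if, in every antagonistic two-player game on a finite arc-labelled digraph, both players have positional strategies that are optimal from all nodes. This paper proves that every such preorder is refined by a positionally determined total order. It assumes neither prefix independence, continuity, regularity, nor finiteness of the alphabet. For the refined order, the Bellman equations of every game have exactly one solution in ultimately periodic words, and strategy improvement reaches it under every switching rule. The order comes from Zorn's lemma, so no complexity bound is claimed. An example shows that it cannot always be obtained from continuous payoffs, even on five words. The one-player analogue, raised by Le Roux for path equilibria, is false in general, and the paper characterises the preferences for which it holds.

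## 1 Introduction

This paper is about ties in preferences over infinite paths. With games on graphs in view, Le Roux [11] characterised the total orders that guarantee a path equilibrium in every finite arc-labelled digraph without dead ends. He closed with a question: does a preference that guarantees equilibria always have a linear extension that also does? For one player, the answer turns out to be negative. For two antagonistic players and strict weak orders, it is positive.

### 1.1 Contribution

Call a total order on ultimately periodic words a *Blackwell order* if adding a common prefix preserves comparisons, and if $\alpha<u\alpha$ holds exactly when $\alpha<u^\omega$. Under such an order, locally optimal strategies are globally optimal. The main result (Theorem 27) is that a preference is included in a Blackwell order if and only if it is included in a strict weak order for which all finite two-player games have positional equilibria. Theorem 28 carries this over to arbitrary infinite plays. Hence every positionally determined preference on finite graphs has a valuation for which both the fixed-point method and strategy improvement are correct.

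Such valuations have so far been built from a specific payoff or from additional structure. Blackwell [2] refined the mean payoff by discounting. Vöge and Jurdziński [14] designed a valuation for parity games. Gimbert and Zielonka [7] obtained priority mean-payoff games as limits of discounted games. Ohlmann [12] studied strategy improvement for valuations given by monotone graphs.

The closest general results are the following. Gimbert and Zielonka [5,6] showed that positional determinacy can always be proved by induction on the arcs. Kozachinskiy [9] showed that the fixed-point and strategy improvement arguments apply to all *continuous* positional payoffs. This left the discontinuous payoffs open, and Lemma 29 shows that they cannot all be reached by continuous approximation.

Ties cannot be broken naively. Consider integer labels, and compare words by the sign of their mean. A Blackwell order must put $1\,0^\omega$ above $0^\omega$ and $1\,(-2)\,0^\omega$ below it, which no lexicographic rule does. The proof therefore takes a finest refinement that is still compatible with determinacy, and shows that it has no ties.

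- The classes of tied words form a digraph, whose cycles are positive, negative or null.
- Explicit tie-breaking rules reduce the problem to a strongly connected component that no arc leaves.
- In such a component, either the null cycles can be split into two consistent groups, or one arc can be doubled so that every null cycle can be made both positive and negative.
- In the second case, interpolating between the two copies gives each null cycle a unique fixed point, and these fixed points break a tie.

Lemma 30 and Theorem 31 settle the original one-player question.

### 1.2 Contents

Section 2 introduces games, coherent rankings and Blackwell orders. Section 3 studies signs of cycles and proves the doubling lemma. Section 4 proves that every coherent ranking has a coherent refinement without ties. Section 5 derives the results on games and treats the one-player case.

### 1.3 Conventions

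Digraphs may have loops and parallel arcs, and they may be infinite unless stated otherwise. Walks may repeat nodes and arcs. An empty walk is written $\epsilon$, and a *cycle* is a non-empty closed walk. The *rotations* of a closed walk $xy$ are the closed walks $yx$. A *component* is a strongly connected component.

For a total preorder $\le$, the strict part is $<$ and the equivalence is $\sim$. Strict weak orders are the strict parts of total preorders. A total preorder $\le'$ *refines* $\le$ if $\alpha<\beta$ implies $\alpha<'\beta$, that is, if ${\le'}\subseteq{\le}$. An element $y$ lies *between* $x$ and $z$ if $x\le y\le z$ or $z\le y\le x$. *Duality* means reversing all orders and signs.

## 2 Games and Rankings

Subsection 2.1 defines equilibria. Subsection 2.2 extracts three conditions from their existence, and Subsection 2.3 shows what is gained when there are no ties.

### 2.1 Games and Equilibria

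Fix a non-empty set $L$ of labels. Let $U$ be the set of ultimately periodic words $wu^\omega$ over $L$. A *preference* is a binary relation $\prec$ on $U$, where $\alpha\prec\beta$ means that Max prefers $\beta$ and Min prefers $\alpha$.

**Definition 1 (Game).** A *dalograph* [11] is a finite digraph with arcs labelled in $L$, in which every node has an outgoing arc. A *game* is a dalograph whose nodes are partitioned between Max and Min. A *strategy* of a player selects one outgoing arc at each node of that player. Strategies $\sigma$ of Max and $\tau$ of Min induce an infinite walk from each node $o$. Its label is written $\mathrm{out}(\sigma,\tau,o)$.

Thus all strategies are positional. The next definition requires optimality from all nodes at once.

**Definition 2 (Equilibrium).** The pair $(\sigma,\tau)$ is an *equilibrium* if, for all $o$, $\sigma'$ and $\tau'$,
$$\mathrm{out}(\sigma,\tau,o)\not\prec\mathrm{out}(\sigma',\tau,o)\quad\text{and}\quad\mathrm{out}(\sigma,\tau',o)\not\prec\mathrm{out}(\sigma,\tau,o).$$
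A preference is *determined* if every game has an equilibrium. It *guarantees path equilibria* if every game in which Max owns all nodes has one.

The second notion is that of [11], except that parallel arcs are allowed here. An equilibrium for a preference is also an equilibrium for each of its subrelations.

### 2.2 Coherent Rankings

The proof needs to compare infinite walks of an arbitrary digraph $B$. The set $U$ corresponds to the digraph with one node and one loop per label.

**Definition 3 (Ranking).** The arcs of $B$ are called *letters*, and its infinite walks of the form $wu^\omega$ are called *sequences*. A *ranking* of $B$ gives, for each node, a total preorder $\le$ on the sequences starting there.

The conditions below are ultimately periodic counterparts of the fairly mixing conditions of [5].

**Definition 4 (Coherence).** A ranking is *coherent* if the following hold for all letters $a$, cycles $u,v$ and sequences $\alpha,\beta$ for which they make sense.

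- (C1) If $\alpha\le\beta$ then $a\alpha\le a\beta$.
- (C2) $u\alpha$ lies between $\alpha$ and $u^\omega$.
- (C3) $(uv)^\omega$ lies between $u^\omega$ and $v^\omega$.

Three small games show that determinacy yields coherence. The first is standard (see [6,9]), and the second comes from [11].

**Lemma 5.** Let $\prec$ be a strict weak order on $U$, with total preorder $\preceq$. Write $\alpha\le\beta$ if $w\alpha\preceq w\beta$ for all finite words $w$.

1. If $\prec$ guarantees path equilibria, then $\le$ is a ranking that refines $\preceq$, satisfies (C1), and satisfies $u\alpha\le\max(\alpha,u^\omega)$.
2. If $\prec$ is determined, then $\le$ is coherent.

*Proof.* 1. Clearly $\le$ is a preorder included in $\preceq$ and satisfying (C1). If it is not total, then $w\alpha\prec w\beta$ and $w'\beta\prec w'\alpha$ for some $w,w',\alpha,\beta$. Take a node that chooses between two non-branching paths labelled $\alpha$ and $\beta$. Add two entry walks into it, labelled $w$ and $w'$. No choice suits both entries, a contradiction.

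Now assume $u\alpha>\max(\alpha,u^\omega)$. For some $w$, the word $wu\alpha$ is preferred to both $w\alpha$ and $wu^\omega$. Take two nodes. Give each an entry walk labelled $w$, an exit path labelled $\alpha$, and a walk labelled $u$ to the other node. An entry obtains $wu\alpha$ exactly when its own node continues and the other node exits. No strategy achieves this for both entries, a contradiction.

2. Exchanging the players shows that the inverse of $\prec$ is determined. So (C2) follows from part 1 and its dual.

If (C3) fails, assume by duality that $(uv)^\omega>\max(u^\omega,v^\omega)$. Then also $(vu)^\omega>\max(u^\omega,v^\omega)$, since otherwise (C1) and (C2) give
$$(uv)^\omega=u(vu)^\omega\le\max(u^\omega,uv^\omega)\le\max(u^\omega,v^\omega).$$
So for some $w$, both $w(uv)^\omega$ and $w(vu)^\omega$ are preferred to both $wu^\omega$ and $wv^\omega$. Let a walk labelled $w$ enter a node of Max. Let two walks labelled $u$ and $v$ lead from there to a node of Min, and let two such walks lead back. If the players choose the same word, Max gains by switching. Otherwise Min does. So there is no equilibrium. ∎

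### 2.3 Blackwell Orders

The following total orders are the target of the construction.

**Definition 6 (Blackwell order).** A *Blackwell order* is a strict total order $<$ on $U$ such that, for all labels $a$ and non-empty finite words $u$:

- (B1) if $\alpha<\beta$ then $a\alpha<a\beta$;
- (B2) if $\alpha<u\alpha$ then $\alpha<u^\omega$;
- (B3) if $u\alpha<\alpha$ then $u^\omega<\alpha$.

Note that $\alpha=u\alpha$ holds exactly when $\alpha=u^\omega$. In the terminology of [11], both the order and its inverse are E-prefix and subcontinuous. A coherent ranking of $U$ without ties is a Blackwell order.

Let $f$ map the nodes of a dalograph to $U$. For an arc $e$ with label $a$ and target $o'$, put $f(e)=af(o')$. The next lemma turns local inequalities into global ones.

**Lemma 7.** Let a strict total order satisfy (B1) and (B2). Consider an ultimately periodic walk from $o_0$, with label $\alpha$. Assume $f(o)\le f(e)$ for each of its arcs $e$, where $o$ is the source of $e$. Then $f(o_0)\le\alpha$, strictly if the inequality for the first arc is strict. The dual statement holds under (B1) and (B3).

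*Proof.* The walk reads some $w$, reaches a node $o$, and repeats a cycle labelled $u$. By (B1), $f(o)\le uf(o)$, so $f(o)\le u^\omega$ by (B2). Hence $f(o_0)\le wf(o)\le\alpha$. For strictness, apply this to the walk without its first arc. ∎

The classical policy iteration argument [8] now applies.

**Lemma 8.** Fix a Blackwell order and a game. Let $v_\sigma(o)=\min_\tau\mathrm{out}(\sigma,\tau,o)$.

1. Let $\sigma'$ arise from $\sigma$ by switching one or more nodes $o$ of Max to arcs $e$ with $v_\sigma(e)>v_\sigma(o)$. Then $v_{\sigma'}\ge v_\sigma$ everywhere, strictly at the switched nodes. So every succession of such steps terminates.
2. If no such switch exists, then $v_\sigma$ solves the *Bellman equations*: $f(o)=\max_e f(e)$ at the nodes of Max and $f(o)=\min_e f(e)$ at the nodes of Min, where $e$ ranges over the arcs leaving $o$.
3. These equations have exactly one solution $f$ with values in $U$. Strategies that attain the maxima and minima form an equilibrium with outcome $f$.

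*Proof.* Fix $\sigma$, take any $\tau$, and let $f=\mathrm{out}(\sigma,\tau,\cdot)$. Then $f(o)=f(e)$ on the selected arcs. Suppose a node $o$ of Min has an arc $e$ with $f(e)<f(o)$. By Lemma 7, switching to $e$ weakly lowers all outcomes and strictly lowers one.

After finitely many such switches, $f(o)\le f(e)$ holds on all arcs allowed by $\sigma$. Lemma 7 then gives $f=v_\sigma$, which proves part 2. These inequalities also hold on all arcs allowed by $\sigma'$, strictly on the switched ones. So Lemma 7 proves part 1, and a solution exists.

Let $f$ be any solution, and let $\sigma,\tau$ attain its maxima and minima. Lemma 7 gives $\mathrm{out}(\sigma',\tau,o)\le f(o)\le\mathrm{out}(\sigma,\tau',o)$ for all $\sigma',\tau'$. So $(\sigma,\tau)$ is an equilibrium with outcome $f$, and $f(o)=\max_{\sigma'}v_{\sigma'}(o)$. ∎

## 3 Signed Digraphs

This section is independent of games. Subsection 3.1 derives two preorders on walks from signs of cycles. Subsection 3.2 uses both to attach a number to each null cycle. Subsection 3.3 proves that an arc can be doubled when the null cycles cannot be split.

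### 3.1 Sign Functions

A sign will record on which side of a class of tied sequences the repetition of a cycle falls. Two-valued signs of words also appear in [10].

**Definition 9 (Sign function).** A *sign function* $s$ on a digraph maps closed walks to $\{-1,0,1\}$. It maps empty walks to $0$, it is invariant under rotation, and $s(cd)$ lies between $s(c)$ and $s(d)$. Closed walks are *negative*, *null* or *positive* accordingly. Let $P$ and $N$ be the sets of positive and negative closed walks.

The *insertion* of a closed walk $d$ into a closed walk $xy$ is $xdy$. By rotation, $P$, $N$ and their complements are all closed under insertion. In particular, $s(c^k)=s(c)$ and $s(c^kd^k)=s(cd)$ for closed walks $c,d$ at the same node and $k\ge1$.

Walks are compared through the ways of closing them. This idea goes back to [4]; see also [1].

**Definition 10.** Let $p$ and $q$ be walks with the same source and the same target. Let $r$ range over the walks that lead back. Define
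$$p\le_Pq\iff\forall r\,(pr\in P\Rightarrow qr\in P),\qquad p\le_Nq\iff\forall r\,(qr\in N\Rightarrow pr\in N).$$

The following properties are used throughout this section without further reference.

**Lemma 11.**

1. Both relations are total preorders, preserved by concatenation on either side.
2. Let $c$ be closed. If $c\in P$ then $c>_P\epsilon$, and otherwise $c\le_P\epsilon$. If $c\in N$ then $c<_N\epsilon$, and otherwise $c\ge_N\epsilon$.
3. For closed $c$ and $d$, and in both preorders, $(cd)^k$ lies between $c^kd^k$ and $d^kc^k$.

*Proof.* By duality, consider $\le_P$. It is a preorder, and rotation invariance shows that concatenation preserves it. Assume $pr,qr'\in P$ and $qr,pr'\notin P$. Then $(pr)(qr')$ is in $P$ while its rotation $(rq)(r'p)$ is not. So $\le_P$ is total.

Part 2 holds because $P$ and its complement are closed under products, and $\epsilon\notin P$.

For part 3, replacing factors $cd$ by $dc$ leads from $c^kd^k$ to $(cd)^k$, and then to $d^kc^k$. All these replacements move in the same direction. ∎

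### 3.2 The Ratio of a Null Cycle

Informally, the next number compares how far a null cycle is from being positive with how far it is from being negative.

**Definition 12 (Ratio).** A *witness* for a null cycle $c$ is a triple $(p,i,j)$, where $p$ is a closed walk at the same node and $i,j\ge1$, such that
$$c^ip\in P\quad\text{and}\quad p\le_Nc^j.$$
The *ratio* $\rho(c)\in[0,\infty]$ is the infimum of $j/i$ over all witnesses.

If $(p,i,j)$ is a witness, then so are $(p^k,ik,jk)$ and $(p,i,j+1)$. The ratio behaves like a mean, as stated below.

**Lemma 13.** Let $c$ and $d$ be null cycles at the same node.

1. All rotations of $c$ have the same ratio.
2. If $c\le_Pd$ and $c\le_Nd$, then $\rho(d)\le\rho(c)$.
3. $\rho(cd)$ lies between $\rho(c)$ and $\rho(d)$.

*Proof.* 1. Let $(p,i,j)$ be a witness for $c=xy$, and let $k\ge2$. Then $(yx)^{ik-1}yp^kx$ is a rotation of $c^{ik}p^k\in P$. Moreover $yp^kx\le_N(yx)^{jk+1}$. So $(yp^kx,ik-1,jk+1)$ is a witness for $yx$. Letting $k$ grow gives $\rho(yx)\le\rho(xy)$, and symmetry gives equality.

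2. Every witness for $c$ is a witness for $d$.

3. *Upper bound.* Take a rational number above $\rho(c)$ and $\rho(d)$, if there is one. By scaling, it can be written $j/i$ with witnesses $(p,i,j)$ for $c$ and $(q,i,j)$ for $d$. By insertion, $c^id^iqp$ and $d^ic^ipq$ are in $P$. By Lemma 11.3, $(cd)^ir\in P$ for some $r\in\{qp,pq\}$.

Let $g$ be the $\le_N$-smaller of $c^jd^j$ and $d^jc^j$, so that $g\le_N(cd)^j$. The $k$-th power of either of these two walks is $\le_Ng^{k+1}$, because $c,d\ge_N\epsilon$. Hence $r^k\le_N(cd)^{j(k+1)}$. So $(r^k,ik,j(k+1))$ is a witness for $cd$ for every $k$, and $\rho(cd)\le j/i$.

*Lower bound.* Let $(p,i,j)$ be a witness for $cd$. It suffices to show $\min(\rho(c),\rho(d))\le j/i$.

First assume $p^k\le_Np^{k-1}$ for some $k\ge1$. Let $b$ be the $\le_N$-larger of $c$ and $d$. For all $n\ge k$,
$$p^n\le_Np^k\le_N(cd)^{jk}\le_Nb^{2jk}.$$
Since $b\ge_Pcd$, the triple $(p^n,in,2jk)$ is a witness for $b$. So $\rho(b)=0$.

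Now assume that the powers of $p$ increase strictly for $\le_N$. Let $n\ge1$ and $k=n+2$. Let $l$ be the largest integer in $[0,n]$ with $p^l\le_Nc^{jk}$. Then $p^{n-l}\le_Nd^{jk}$. Indeed, otherwise $l<n$, and Lemma 11.3 gives
$$p^k\le_N(cd)^{jk}\le_Np^{l+1}p^{n-l}=p^{k-1}.$$
Since $(cd)^{in}p^n\in P$, one of $c^{in}d^{in}p^n$ and $d^{in}c^{in}p^n$ is in $P$. Each of them is an insertion of one of $c^{in}p^l$ and $d^{in}p^{n-l}$ into the other. So one of these last two is in $P$. Thus $c$ or $d$ has a witness with exponents $in$ and $j(n+2)$. Let $n$ grow. ∎

The next definition expresses that the null cycles cannot be split.

**Definition 14 (Polarisation, atomicity).** A *polarisation* is a sign function without null cycles. It *refines* $s$ if it agrees with $s$ on $P\cup N$. The sign function $s$ is *atomic* if every polarisation refining it is constant on the null cycles of $s$.

Different ratios would provide such a split.

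**Lemma 15.** If $s$ is atomic, then $\rho$ is constant.

*Proof.* Fix a real $\lambda$. For a cycle $c$, put $\pi(c)=1$ if $c\in P$, or if $c$ is null and $\rho(c)<\lambda$. Put $\pi(c)=-1$ otherwise. It suffices to show that $\pi$ is a polarisation.

It is invariant under rotation. Let $\pi(c)=\pi(d)$. If both cycles are null, then $\pi(cd)=\pi(c)$ by Lemma 13.3. If neither is null, this follows from the same property of $s$. If $c$ is null and $d\in P$, then either $cd\in P$, or $cd$ is null and $\rho(cd)\le\rho(c)$ by Lemma 13.2. If $c$ is null and $d\in N$, then either $cd\in N$, or $cd$ is null and $\rho(cd)\ge\rho(c)$. ∎

### 3.3 Doubling an Arc

The following lemma finds an arc that can be raised without affecting the negative cycles.

**Lemma 16.** Let $s$ be atomic and have a null cycle. After possibly replacing $s$ by $-s$, there is a null cycle $u$, with first arc $z$, such that every negative cycle $c$ starting with $z$ satisfies $c<_Pu^k$ for all $k\ge1$.

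*Proof.* Assume the contrary. Fix a null cycle $u=z_1\dots z_n$, and let $u_i$ be its rotation starting at position $i$. For each $i$ there are cycles $z_ir_i\in N$ and $z_iq_i\in P$ with
$$z_ir_i\ge_Pu_i^k\quad\text{and}\quad z_iq_i\le_Nu_i^k.$$
Increasing $k$ weakens these inequalities, so one $k\ge2$ serves for all of them. Put $K=kn$, $r=r_n\dots r_1$ and $q=q_n\dots q_1$.

The cycle $ur$ is a nested insertion of the $z_ir_i$, so $ur\in N$. Moreover
$$z_iu_{i+1}^lr_i=u_i^lz_ir_i\ge_Pu_i^{l+k}.$$
Working from the inside gives $ur\ge_Pu^K$. Since $u\le_P\epsilon$, this and its dual yield
$$ur\in N,\qquad r\ge_Pu^K,\qquad uq\in P,\qquad q\le_Nu^K.$$
In particular $(q,1,K)$ is a witness for $u$, so $\rho(u)\le K$.

No witness $(p,i,j)$ for $u$ has $Kj\le i$. Indeed, $pr^j\le_Nu^jr^j\in N$ would make $pr^j$ negative, while $pr^j\ge_Ppu^{Kj}\ge_Ppu^i\in P$ would make it positive. So $\rho(u)\ge1/K$.

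Let $M=K^2$ and $w=u^Mq$. Since $(q,M,K)$ is not a witness for $u$, we have $w\notin P$. Since $w=u^{M-1}(uq)$, we have $w\notin N$ and $w\ge_Pu^{M-1}$. Also $q\in P$, because $uq\in P$ and $u\notin P$, so $w\ge_Nu^M$.

Therefore $w$ is null, and every witness $(p,i,j)$ for $u$ yields the witness $(p^{M(M-1)},iM,j(M-1))$ for $w$. Hence
$$\rho(w)\le\tfrac{M-1}{M}\,\rho(u)<\rho(u),$$
which contradicts Lemma 15. ∎

To *double* an arc $z$ of a digraph $D$ is to add a parallel arc $z'$. Replacing $z'$ by $z$ projects each walk $c$ of the new digraph to a walk $\bar c$ of $D$. The walk $c$ is a *lift* of $\bar c$.

**Lemma 17 (Doubling).** Let $s$ be an atomic sign function on $D$ with a null cycle. One can double an arc and find a polarisation $\pi$ of the new digraph such that:

1. all lifts of positive cycles are positive, and all lifts of negative cycles are negative;
2. every null cycle has a positive lift and a negative lift.

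*Proof.* The statement is self-dual, so take $u$ and $z$ from Lemma 16, and double $z$. Let $H$ be the set of closed walks $c$ at the source of $z$ with $c\ge_Pu^k$ for some $k\ge1$. It contains $u$, is closed under products, and is upward closed for $\le_P$.

For a cycle $c$ of the new digraph, put $\pi(c)=1$ if $\bar c\in P$, or if some rotation of $c$ starts with $z'$ and projects into $H$. Put $\pi(c)=-1$ otherwise. This is invariant under rotation.

Let $\pi(c)=\pi(d)=1$, and assume by symmetry that $\bar c\le_P\bar d$. If $\bar c\in P$, then $\bar c\bar d\in P$. Otherwise $c=yx$, where $x$ starts with $z'$ and $\bar x\bar y\in H$. Then $xdy$ is a rotation of $cd$, and $\bar x\bar d\bar y\ge_P(\bar x\bar y)^2\in H$. In both cases $\pi(cd)=1$.

Let $\pi(c)=\pi(d)=-1$, so that $\bar c\bar d\notin P$. Up to exchanging $c$ and $d$, a rotation of $cd$ starting with $z'$ has the form $xdy$, where $c=yx$ and $x$ starts with $z'$. Then $\bar x\bar d\bar y\le_P\bar x\bar y\notin H$. So $\pi(cd)=-1$, and $\pi$ is a polarisation.

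Part 1 follows from the definition of $\pi$ and the choice of $z$. For part 2, the lift of a null cycle that avoids $z'$ is negative. The lifts that use $z'$ at every occurrence of $z$ define a polarisation of $D$ refining $s$. It is positive on $u$, hence on all null cycles by atomicity. ∎

## 4 Existence of Linear Extensions

Subsection 4.1 studies the coherent rankings that cannot be refined further. Subsection 4.2 represents atomic sign functions by monotone maps. Subsection 4.3 combines the two.

### 4.1 Finest Rankings

A coherent ranking is *finest* if no other coherent ranking refines it.

**Lemma 18.** Every coherent ranking is refined by a finest one.

*Proof.* On any finite set of sequences, the intersection of a non-empty chain of coherent rankings agrees with some member of the chain. Each instance of totality, transitivity or coherence involves finitely many sequences. So the intersection is a coherent ranking, and Zorn's lemma applies. ∎

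Fix a coherent ranking of $B$, and write $[\alpha]$ for the class of sequences tied with $\alpha$. By (C1), the class $u[\alpha]=[u\alpha]$ is well defined.

**Definition 19 (Quotient).** The *quotient* is the digraph whose nodes are the classes. It has an arc labelled $a$ from $aY$ to $Y$ whenever $aY$ is defined. The *trace* of a sequence is the infinite walk that reads it through the classes of its successive suffixes. A cycle at $X$ labelled $u$ is positive, null or negative according as $u^\omega$ is above, in or below $X$.

This is a sign function. The condition on products is (C3). For rotations, let $uvX=X$. Prefixing $v$, and then $u$, shows that $(uv)^\omega\ge X$ if and only if $(vu)^\omega\ge vX$. The same holds for $\le$.

If $c$ is a null cycle labelled $u$, then $u^\omega$ has trace $c^\omega$. Every trace has the form $wc^\omega$ with $c$ a null cycle.

To *break ties* by a function $f$ is to put $\alpha\le'\beta$ if $\alpha<\beta$, or if $\alpha\sim\beta$ and $f(\alpha)\le f(\beta)$. The next lemma reduces the coherence of such a refinement to cycles of the quotient.

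**Lemma 20.** Let $\le'$ be a ranking that refines a coherent ranking $\le$ and satisfies (C1). It is coherent if it satisfies the following *critical* instances, where classes are those of $\le$:

- (C2) when $u[\alpha]=[\alpha]$;
- (C3) when $uX=vX=X$ for $X=[(uv)^\omega]$.

*Proof.* In a non-critical instance of (C2), assume by duality that $\alpha<u\alpha$. Then $\alpha<u^\omega$. Both inequalities persist for $\le'$, and (C1) gives $u\alpha\le'u^\omega$.

For (C3), let $\gamma=(uv)^\omega$. If $vX=X$, then $uX=uvX=X$, and the instance is critical. Otherwise assume by duality that $v\gamma<\gamma$. By (C2), $v^\omega<\gamma$. Since $v\gamma<u(v\gamma)$, (C2) also gives $v\gamma<u^\omega$. Hence $v^\omega<'\gamma=uv\gamma\le'u^\omega$. ∎

In a critical instance of (C3), write $\gamma=(uv)^\omega$, and let $c,d$ be the cycles at $X$ labelled $u,v$. Then $cd$ is null. An *upward failure* means that $\gamma>'u^\omega$ and $\gamma>'v^\omega$. In that case neither $c$ nor $d$ is positive, and at least one of them is null. Downward failures are dual.

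A *fork* is the set of all arcs of the quotient with a given source and label, provided it has at least two elements. The first tie-breaking rule looks for the first marked arc of a trace.

**Lemma 21.** Give each arc of the quotient a mark in $\{-1,0,1\}$. Assume that:

- no positive cycle has a mark $-1$, and no negative cycle has a mark $1$;
- on each fork, the marks are non-zero and non-decreasing in the target.

Let $f(\alpha)$ be the first non-zero mark on the trace of $\alpha$, or $0$ if there is none. Then breaking ties by $f$ yields a coherent ranking.

*Proof.* For (C1), let $\alpha\le'\beta$ and $a\alpha\sim a\beta$. If $\alpha\sim\beta$, the two traces start with the same arc. Otherwise they start with two arcs of a fork. In both cases $f(a\alpha)\le f(a\beta)$.

In a critical instance of (C2), let $c$ be the cycle at $[\alpha]$ labelled $u$. If all its marks are zero, then $u\alpha\sim'\alpha$. Otherwise $f(u\alpha)$ is its first non-zero mark. If $c$ is null, then $u\alpha\sim'u^\omega$. If $c$ is positive, this mark is $1$, so $\alpha\le'u\alpha<'u^\omega$. The negative case is dual.

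Consider an upward failure of (C3). If all marks of $c$ and $d$ are zero, then $\gamma$ remains tied with the repetition of a null one among them. Otherwise let $b$ be the first of $c,d$ with a non-zero mark. If $b$ is null, then $\gamma$ remains tied with the repetition of $b$. If $b$ is negative, then $f(\gamma)=-1$, so $\gamma$ is not above the repetition of the null one. Each case contradicts the failure. Downward failures are dual. ∎

This rule already restricts the quotient of a finest ranking.

**Lemma 22.** In the quotient of a finest ranking:

1. there is no fork, so $\alpha<\beta$ implies $a\alpha<a\beta$;
2. an arc that lies on no cycle is the only arc leaving its source;
3. no arc leaves a component that contains a cycle.

*Proof.* Since the ranking is finest, every function $f$ from Lemma 21 is constant on each class.

1. Let $aY=aY'$ with $Y<Y'$. A cycle through the arc labelled $a$ into $Y$ has a rotation at $Y$ labelled $ra$. Then $raY'=Y<Y'$, so $(ra)^\omega\le Y$ by (C2). This cycle is therefore not positive. Dually, no cycle through the arc labelled $a$ into $Y'$ is negative.

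Cut each fork into a non-empty lower part, marked $-1$, and a non-empty upper part, marked $1$. Mark all other arcs $0$. Lemma 21 applies, and $f$ is not constant on the source of any fork. So there is no fork.

2. Let $e$ be such an arc, let $X$ be its source, and let $D$ be the component of $X$. Mark $e$ with $1$ and all other arcs with $0$. Some trace from $X$ starts with $e$, so all traces from $X$ contain $e$. Prefixing a walk within $D$ shows that all traces from $D$ contain $e$. Hence $D$ has no null cycle.

Assume that $D$ has a cycle. Then it has one at $X$, say $c$, and by duality $c$ is positive. For $[\alpha]\in D$, let $g(\alpha)$ be the part of the trace before $e$. Break ties in the classes of $D$ by comparing these walks with $\le_P$. Keep all other ties.

By part 1, (C1) needs checking only when $\alpha\sim\beta$ and $[a\alpha]\in D$. If $[\alpha]\in D$, then $g(\alpha)$ and $g(\beta)$ are prefixed by the same arc. Otherwise the first arc is $e$, and $g(a\alpha)=g(a\beta)=\epsilon$. The critical instances of (C2) in $D$ hold by Lemma 11.2. There is no critical instance of (C3) in $D$, since $D$ has no null cycle.

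So the new ranking is coherent. It is strictly finer, because $g$ takes the values $\epsilon$ and $c>_P\epsilon$ on $X$. This is a contradiction, so $D$ has no cycle. A trace that leaves $X$ by another arc would then never contain $e$. Hence there is no other arc.

3. Every node of such a component has an outgoing arc within it. Apply part 2. ∎

### 4.2 Actions

The last tie-breaking rule uses monotone maps that move points as the signs prescribe.

**Definition 23 (Action).** An *action* of a digraph gives a non-empty totally ordered set $K_X$ to each node $X$, and a non-decreasing map $K_Y\to K_X$ to each arc from $X$ to $Y$. A walk $e_1\dots e_n$ acts as $e_1\circ\dots\circ e_n$. The action *realises* a sign function if:

- each positive cycle $c$ satisfies $cx>x$ for all $x$;
- each negative cycle $c$ satisfies $cx<x$ for all $x$;
- each null cycle $c$ has a fixed point $\mathrm{fix}(c)$, with $cx>x$ below it and $cx<x$ above it.

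Polarisations are realised by applying Lemma 22 to an auxiliary digraph.

**Lemma 24.** Every polarisation $\pi$ of a digraph $D$ is realised by an action.

*Proof.* Build $B$ from $D$ by adding a new node with a loop $\ell$, and an arc from each old node to the new one. Give $wv^\omega$ the rank $\pi(v)$ if $v$ lies in $D$, and the rank $0$ otherwise. This is well defined, since $\pi$ is invariant under powers and rotations. The rank ignores prefixes, which gives (C1) and (C2). Condition (C3) holds because $\pi$ is a sign function.

Take a finest refinement. Let $K_X$ be the set of its classes of rank $0$ that start at $X$, and let arcs act by prefixing. Each trace from $x\in K_X$ reaches $[\ell^\omega]$, so it leaves the component of $x$. By Lemma 22.3, $x$ lies on no cycle. Hence $cx\ne x$ for every cycle $c$ of $D$ at $X$. By (C2), $cx$ lies on the same side of $x$ as $c^\omega$, and this side is $\pi(c)$. ∎

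For an atomic sign function, the two copies of the doubled arc are merged by a median.

**Lemma 25.** Every atomic sign function is realised by an action.

*Proof.* By Lemma 24, assume that there is a null cycle. Take the doubled digraph of Lemma 17, and an action realising its polarisation. Let $z^-=\min(z,z')$ and $z^+=\max(z,z')$ pointwise. Fix a point $m$ in the set attached to the source of $z$, and define
$$\theta(x)=\mathrm{median}(z^-x,\ m,\ z^+x).$$
All three maps are non-decreasing, and $z^-\le\theta\le z^+$. The required action lets $z$ act as $\theta$ and keeps the other arcs unchanged.

Since $\theta$ lies between $z$ and $z'$, a cycle sends each point to a point between its images under two lifts. This settles the positive and negative cycles.

A *version* of a cycle is a composite map in which each occurrence of $z$ acts as $z^-$, $z^+$ or $\theta$. It is *plain* if it does not use $\theta$. Three claims settle the null cycles.

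*Claim 1. No plain version $F$ has points $x,y$ with $Fx\ge x$ and $Fy\le y$.*

Evaluate $Fx$ and $Fy$ from right to left. Let $x'$ and $y'$ be the inputs of an occurrence of $z$. If it acts as $z^+$, choose the copy of $z$ that attains the maximum at $x'$. If it acts as $z^-$, choose the copy that attains the minimum at $y'$. By monotonicity, the resulting lift $c$ has $cx\ge Fx\ge x$ and $cy\le Fy\le y$. But a lift moves all points strictly in one direction.

*Claim 2. No version $F$ has points $x<y$ with $Fx\le x$ and $Fy\ge y$.*

Otherwise $Fx<Fy$, so the two evaluations remain strictly ordered. Consider an occurrence of $\theta$, with outputs $\theta x'<\theta y'$. If $\theta x'<m$, then $z^+x'=\theta x'$ and $z^+y'\ge\theta y'$; replace it by $z^+$. Otherwise $\theta y'>m$, so $z^-y'=\theta y'$ and $z^-x'\le\theta x'$; replace it by $z^-$. The resulting plain version $G$ has $Gx\le x$ and $Gy\ge y$, against Claim 1.

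By Claim 2, a version with a fixed point moves all lower points strictly up and all higher points strictly down.

Let $F^+$ and $F^-$ arise from $F$ by replacing every $\theta$ by $z^+$ and $z^-$ respectively. Call $F$ *balanced* if $F^+x\ge x$ for some $x$ and $F^-y\le y$ for some $y$.

*Claim 3. Every balanced version has a fixed point.*

Use induction on the number of occurrences of $\theta$. By Claim 1 there is at least one. Rotation preserves both balance and the existence of a fixed point, so assume $F=\theta G$. If $Fm=m$, we are done. Otherwise assume by duality that $Fm>m$.

Let $E=z^-G$. Then $E^+m\ge Em=Fm>m$ and $E^-=F^-$, so $E$ is balanced. By induction it has a fixed point $p$, and $p>m$ by Claim 2. Since $z^-Gp=p>m$, also $\theta Gp=p$. This proves the claim.

A null cycle has lifts of both signs, so its version using only $\theta$ is balanced. Claims 2 and 3 conclude the proof. ∎

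### 4.3 The Proof

The preceding lemmas now remove all ties.

**Theorem 26.** Every coherent ranking of a digraph is refined by a coherent ranking without ties.

*Proof.* Take a finest refinement by Lemma 18. It suffices to show that no node of its quotient has two outgoing arcs. Tied sequences then have the same trace, so they are equal.

Assume that a node has two outgoing arcs, and let $D$ be its component. By Lemma 22, $D$ contains a cycle and no arc leaves it. So all traces from $D$ stay in $D$.

*First, $D$ has a cycle that is not null.* Otherwise mark the two arcs $1$ and $-1$, and mark all others $0$. Lemma 21 yields a strictly finer coherent ranking.

The next two steps break ties only in the classes of $D$. Since there is no fork and no arc leaves $D$, (C1) needs checking only when $\alpha\sim\beta$ and both $[\alpha]$ and $[a\alpha]$ are in $D$.

*Second, the sign function of $D$ is atomic.* Let $\pi$ be a polarisation refining it. For a sequence $\alpha$ with trace $wc^\omega$ in $D$, put $f(\alpha)=\pi(c)$, and break ties by $f$. Since $f$ ignores prefixes, (C1) and the critical instances of (C2) hold. An upward failure of (C3) would give $\pi(cd)=1$ and $\pi(c)=\pi(d)=-1$, which is impossible. Downward failures are dual.

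So the new ranking is coherent, and $f$ must be constant on each class of $D$. Every null cycle of $D$ can be reached from every class of $D$. Hence $\pi$ is constant on the null cycles.

*Third, a tie can be broken.* By Lemma 25, an action realises the sign function of $D$. For a sequence $\alpha$ with trace $wc^\omega$ in $D$, put
$$f(\alpha)=w\,\mathrm{fix}(c).$$
Uniqueness of fixed points gives $\mathrm{fix}(c^k)=\mathrm{fix}(c)$ and $\mathrm{fix}(xy)=x\,\mathrm{fix}(yx)$. So $f$ does not depend on the decomposition of the trace. Break ties by $f$. Condition (C1) holds because arcs act monotonically.

Let $c$ be a cycle at $[\alpha]\in D$ labelled $u$. Then $f(u\alpha)=cf(\alpha)$. By Definition 23, $u\alpha$ is above, tied with or below $\alpha$ in the new ranking exactly when $u^\omega$ is. Together with (C1), this gives the critical instances of (C2).

In an upward failure of (C3), both $c$ and $d$ would move $f(\gamma)$ strictly down. So would $cd$, although $f(\gamma)$ is its fixed point. Downward failures are dual.

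The new ranking is therefore coherent. A cycle of $D$ that is not null separates some $\alpha$ from $u\alpha$, which were tied. This contradicts the choice of a finest ranking. ∎

## 5 Determinacy and Total Orders

This section returns to games. It states the main equivalence and extends it to arbitrary plays. It then shows that continuous payoffs do not suffice, and treats the one-player case.

### 5.1 Synthesis

The following theorem gathers the results of the previous sections.

**Theorem 27.** For any preference $\prec$, the following are equivalent.

1. It is included in a determined strict weak order.
2. It is included in the strict part of a coherent ranking of $U$.
3. It is included in a Blackwell order.
4. It is included in a determined strict total order.

In this case one Blackwell order serves for all games. Its Bellman equations have a unique solution with values in $U$. Strategy improvement reaches this solution under every switching rule, and the resulting strategies form an equilibrium for $\prec$.

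*Proof.* Lemma 5 gives $1\Rightarrow2$, and Theorem 26 gives $2\Rightarrow3$. Lemma 8 gives $3\Rightarrow4$ and the final statement. The implication $4\Rightarrow1$ is trivial. ∎

### 5.2 Application to Arbitrary Plays

The usual notion of determinacy also allows deviations that are not positional. A total preorder $\preceq$ on $L^\omega$ is *positionally determined* if every game has strategies $\sigma,\tau$ with the following property at every node $o$. All infinite walks from $o$ that follow $\sigma$ have labels $\succeq\mathrm{out}(\sigma,\tau,o)$, and all those that follow $\tau$ have labels $\preceq\mathrm{out}(\sigma,\tau,o)$.

**Theorem 28.** Every positionally determined total preorder $\preceq$ on $L^\omega$ is refined by a positionally determined total order on $L^\omega$ whose restriction to $U$ is a Blackwell order.

*Proof.* The restriction of $\prec$ to $U$ is determined, so it is included in a Blackwell order $<$.

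A *bundle* is the set $K$ of labels of the infinite walks from some node of some dalograph. By finiteness, each word of $K\cap U$ labels an ultimately periodic walk from that node. Lemmas 7 and 8, applied to one-player games, show that $K\cap U$ has a least element $\min K$ and a greatest element $\max K$. Positional determinacy in the same games gives
$$\min K\preceq\alpha\preceq\max K\quad\text{for all }\alpha\in K.$$

Let $\alpha\notin U$ belong to bundles $K$ and $K'$. Follow two corresponding walks in parallel. Some pair of nodes recurs arbitrarily late, so $K\cap K'\cap U$ contains words with arbitrarily long prefixes of $\alpha$. This set is therefore infinite, and $\min K'<\max K$.

For $\alpha\in L^\omega$, define
$$I(\alpha)=\{\xi\in U\mid \xi\prec\alpha,\text{ or }\xi\le\min K\text{ for some bundle }K\ni\alpha\}.$$
These sets are downward closed in $(U,<)$, so inclusion orders them totally. For $\alpha\in U$, we have $I(\alpha)=\{\xi\mid\xi\le\alpha\}$.

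Order $L^\omega$ first by $\preceq$, and then by inclusion of the sets $I$. Each remaining tie contains at most one word of $U$. Put this word first and order the others arbitrarily. The resulting total order refines $\preceq$ and extends $<$.

Let $\alpha\in K\setminus U$. Then $I(\min K)\subseteq I(\alpha)$, and every element of $I(\alpha)$ is strictly below $\max K$. So $\alpha$ lies between $\min K$ and $\max K$ in the new order.

Finally, take a game, and let $f,\sigma,\tau$ be as in Lemma 8.3. The labels of the walks from $o$ that follow $\sigma$ form a bundle, whose minimum is $f(o)$ by Lemma 7. Those that follow $\tau$ form a bundle with maximum $f(o)$. So the new order is positionally determined. ∎

### 5.3 Example

Blackwell's refinement of the mean payoff agrees with a discounted payoff on each finite set of sequences. The next lemma shows that nothing similar holds in general. The use of a non-commutative ordered group follows [10].

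**Lemma 29.** Let $L=\{a,b,c\}$ and $\xi=c^\omega$. Some determined strict weak order satisfies
$$b\xi\prec\xi\prec ab\xi\prec ba\xi\prec a\xi.$$
No continuous $\varphi:L^\omega\to\mathbb R$ whose induced preference guarantees path equilibria satisfies these inequalities.

*Proof.* Order the affine maps $t\mapsto\lambda t+\mu$ with $\lambda>0$ lexicographically by $(\lambda,\mu)$. Let $a,b,c$ stand for $2t$, $t-1$ and $t$, and let finite words stand for composites. Rank $wc^\omega$ by the map of $w$. Put all sequences with infinitely many $a$ in one top class, and all remaining sequences in one bottom class.

Composition on the left preserves the order of maps, which gives (C1). A prefix containing $a$ raises every map, a prefix containing $b$ but no $a$ lowers it, and other prefixes leave it unchanged. This gives (C2). Finally, $(uv)^\omega$ is tied with $u^\omega$ or $v^\omega$, which gives (C3). So this preference is determined by Theorem 27, and it satisfies the inequalities.

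Assume that $\varphi$ exists, and let $\le$ be its ranking from Lemma 5.1. For each real $t$ with $\varphi(ab\xi)\le t<\varphi(ba\xi)$, build an infinite word as follows. Start with $w=b$. Repeatedly append $a$ if $\varphi(wab\xi)\le t$, and $b$ otherwise. By induction, each non-empty prefix $w$ satisfies
$$\varphi(wb\xi)\le t<\varphi(wa\xi),\qquad\text{and}\qquad w\text{ ends with }a\iff\varphi(w\xi)>t.$$

Suppose that $t<t'$ yield different words, with longest common prefix $w$. Then $t<\varphi(wab\xi)\le t'$. We show that $w$ does not depend on $t$ and $t'$. Write $w=ydx$ with $d$ a letter, and put $\beta=xab\xi$.

- If $d=a$, then $\varphi(ya\beta)\le t'<\varphi(ya\xi)$, so $\beta<\xi$.
- If $d=b$, then $\varphi(yb\xi)\le t<\varphi(yb\beta)$, so $\beta>\xi$.
- If $d=b$ and $y$ is non-empty, then $\varphi(yb\beta)\le t'<\varphi(yab\xi)$, so $b\beta<ab\xi$.
- If $y$ is empty, then $d=b$ and $\varphi(ab\xi)\le t<\varphi(b\beta)$, so $b\beta>ab\xi$.

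The first two items determine the letters of $w$ from right to left. The last two determine where $w$ begins. So there is at most one such $w$.

Choose $t<t'$ so that $(t,t']$ avoids $\varphi(wab\xi)$, if $w$ exists. They yield the same infinite word. Its non-empty prefixes $y$ satisfy $\varphi(ya\xi)-\varphi(yb\xi)>t'-t$, which contradicts continuity. ∎

### 5.4 The One-Player Case

The second player cannot be dropped from the extension theorem. The following lemma answers the closing question of [11] negatively.

**Lemma 30.** The preference consisting of $a^\omega\prec(ab)^\omega$ and $b^\omega\prec(ab)^\omega$ guarantees path equilibria. None of its linear extensions does.

*Proof.* Use induction on the number of nodes. If no simple cycle carries both $a$ and $b$, every strategy is an equilibrium. Otherwise follow one such cycle, and direct towards it all nodes that can reach it. Their outcomes are maximal. The remaining nodes form a dalograph that no arc leaves, so the induction hypothesis applies.

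Let $<$ be a strict total order guaranteeing path equilibria. By Lemma 5.1, it satisfies (B1) and $u\alpha\le\max(\alpha,u^\omega)$. If $(ba)^\omega<(ab)^\omega$, this gives $(ab)^\omega\le a^\omega$. Otherwise it gives $(ab)^\omega<(ba)^\omega\le b^\omega$. So $<$ does not extend the preference. ∎

The exact condition uses finite counterparts of the monotone graphs of [13]. A *monotone automaton* is a finite totally ordered set, with greatest element $\top$, on which each label acts by a non-decreasing map. The *value* of $\alpha=a_0a_1\dots$ is the limit $\mathrm{val}(\alpha)$ of the non-increasing sequence $a_0\dots a_n\cdot\top$. Thus $\mathrm{val}(a\alpha)=a\cdot\mathrm{val}(\alpha)$, and $x\le u\cdot x$ implies $x\le\mathrm{val}(u^\omega)$.

**Theorem 31.** A preference has a linear extension guaranteeing path equilibria if and only if, for each finite set of its pairs $\alpha\prec\beta$, some monotone automaton satisfies $\mathrm{val}(\alpha)<\mathrm{val}(\beta)$ on all these pairs.

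*Proof.* A strict total order guarantees path equilibria exactly when it satisfies (B1) and (B2). This is due to [11], and the following argument also covers parallel arcs. Necessity is Lemma 5.1. For sufficiency, let $f(o)$ be the best outcome of any strategy from $o$. The first arc $e$ of a corresponding walk satisfies $f(o)\le f(e)$. By Lemma 7, these arcs form an equilibrium.

Let $<$ be such a linear extension. Let $S$ be a finite suffix-closed set containing the given words. Add a least element $\bot$ fixed by all labels. For $x\in S$, let $a\cdot x$ be the greatest element of $S\cup\{\bot\}$ that is at most the word $ax$. This is a monotone automaton.

If $u^\omega\in S$, then $u^\omega$ is fixed by $u$, so $x=\mathrm{val}(u^\omega)\ge u^\omega$. Also $x=u\cdot x\le ux$, so $x\le u^\omega$ by (B2). Hence $\mathrm{val}$ is the identity on $S$, as required.

Conversely, take a monotone automaton and a total order on $L$. Replace each letter of a sequence by the pair consisting of the value of the suffix starting there and the letter itself. Compare the decorated words $\hat\alpha$ lexicographically. (A related device appears in [3].) This total order satisfies (B1) and respects strict inequalities of values.

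For (B2), let $\alpha<u\alpha$. Then $\mathrm{val}(\alpha)\le u\cdot\mathrm{val}(\alpha)$, so $\mathrm{val}(\alpha)\le\mathrm{val}(u^\omega)$. If this is strict, then $\alpha<u^\omega$. Otherwise the decorations of $u\alpha$ and $u^\omega$ are $y\hat\alpha$ and $y^\omega$ for one finite word $y$. Lexicographically, $\hat\alpha<y\hat\alpha$ implies $\hat\alpha<y^\omega$.

So each finite part of the preference lies in a total order satisfying (B1) and (B2). These orders form a closed subset of $2^{U\times U}$, and compactness concludes the proof. ∎

## 6 Conclusion

For antagonistic two-player games on finite arc-labelled digraphs, every positionally determined total preorder is a coarsening of a positionally determined total order. Conversely, every coarsening of such an order is positionally determined. On ultimately periodic words, the determined total orders are exactly those satisfying (B1), (B2) and (B3). Fixed-point equations and strategy improvement can therefore establish equilibrium existence for every determined strict weak order, once its ties are suitably broken. For one-player path equilibria, total orders do lose generality, and Theorem 31 describes the preferences that they cover.

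The construction is not effective. It remains open whether a determined strict weak order with decidable comparisons always has a Blackwell refinement with decidable comparisons. Stochastic games and infinite game graphs are not treated here.
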